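\documentclass[a4paper,10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\rr}{\mathbb{R}}
\newcommand{\e}{\varepsilon}
\newcommand{\test}{\varphi}
\newcommand{\n}{\nabla}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\diver}{div}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title[Contact geometry and the semi-classical limit]{Contact geometry and the rate of the semi-classical limit in optimal design for the quantum drift-diffusion model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how fast the minimal cost of an optimal doping problem for the stationary quantum drift-diffusion model approaches its classical value as the scaled Planck constant $\e$ tends to zero. We assume a logarithmic enthalpy and constant contact data compatible with the classical model. On a polygon whose largest angle at a contact edge is $\omega\ge\pi$, we compute the leading term of the error without assuming uniqueness of states or minimizers. Its order is $\e^2\log(1/\e)$ for $\omega=\pi$, as in a MESFET, and $\e^{2\pi/\omega}$ for $\omega>\pi$. On every such polygon it is non-zero for suitable data. For general closed contacts there is no rate: we construct contacts on a rectangle for which minima and minimizers converge more slowly than any prescribed function. In this example the classical density is not a uniform limit of quantum densities, for any choice of doping profiles, even when the classical solution is unique.
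\end{abstract}

\maketitle

\section{Introduction}

Current enters a semiconductor device through metal contacts which cover only part of its surface. It crowds at their edges, where the electric field and the gradient of the electron density $n$ are often unbounded. The quantum drift-diffusion model \cite{AI} corrects the classical one by the Bohm potential $\e^2\Delta\sqrt n/\sqrt n$, so contact edges are a natural place for the two models to differ.

The optimal choice of a doping profile was studied in \cite{BP,HP} for the classical model and in \cite{UV} for the quantum model. The limit $\e\to0$ of the state equations goes back to \cite{BU}. Pinnau, Rau, Schneider and Tse \cite{PRST} treat this limit in the design problem by $\Gamma$--convergence. They allow Lipschitz domains with arbitrary closed contacts of positive measure, assume that classical solutions are isolated, and give no rate for the minima. Their recovery sequences rest on viewing the quantum model as a regular perturbation of the classical one, with an error $O(\e)$ in $H^1\cap L^\infty$ \cite[Appendix~B]{PRST}. The closest quantitative results known to us are one-dimensional, so that contacts have no edges: see \cite{BCD} for boundary layers and \cite{HZ} for a quantum hydrodynamic model.

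The conclusion drawn in \cite{PRST} is that the cheaper classical model suffices for design when $\e$ is small. We determine how far this can be quantified, for a logarithmic enthalpy and constant, compatible contact data. Let $m_\e$ denote the minimal cost.

In the generality of \cite{PRST} it cannot be quantified at all. For any function $\vartheta(\e)\to0$ we construct a contact on a rectangle and a density tracking problem with $m_\e\to m_0$ but $(m_\e-m_0)/\vartheta(\e)\to\infty$ (Theorem~\ref{thm:slow}). Moreover, all quantum densities keep a fixed $L^\infty$ distance from the classical one, so the perturbation is not regular.

On polygons there is an exact answer. If the largest angle at a contact edge is $\pi$, as in the MESFET of \cite{PRST}, then
\[
 m_\e-m_0=\Big(\frac{\pi}{64}\min\sum_j n(P_j)\big(k_j(V)^2-k_j(S)^2\big)k_j(S)\,k_j(\xi)+o(1)\Big)\,\e^2\log\frac1\e .
\]
The minimum runs over the classical minimizers and the sum over the edges $P_j$ of angle $\pi$. The numbers $k_j$ are the coefficients of the square root singularities of the electrostatic potential $V$, the quasi-Fermi potential $S$ and an adjoint state $\xi$. For a largest angle $\omega>\pi$ the formula holds with another constant and the rate $\e^{2\pi/\omega}$ (Theorem~\ref{thm:main}). The coefficient takes both signs, for density tracking as well as for current tracking (Theorem~\ref{thm:sharp}). The latter cost is used in the computations of \cite{PRST} but lies outside the theory there.

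Our strategy is to regard a quantum state as a classical state in a potential shifted by the Bohm term. The resulting defect enters the minimal cost through a Lagrange multiplier, which yields a first-order development in the sense of \cite{AB}. We compute the defect from an equation for the Bohm potential, and need corner regularity \cite{Dauge,Grisvard} only for linear problems which do not involve $\e$. Two ingredients have linear precedents. Costabel and Dauge \cite{CD} found terms $\e\log\e$ at a Dirichlet--Neumann junction for a Robin approximation of the Laplace problem. Our slow example uses exponentially small patches of prescribed total capacity, as in \cite{CM}.

Sections 2 and 3 set up the state system and the design problem. Section 4 computes the defect on polygons, and Section 5 draws the consequences for minima and minimizers. The slow example occupies Section 6, and Section 7 concludes. Three technical lemmata are proved in the appendices.

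\section{State System}

\begin{assumption}\label{ass:data}
\begin{enumerate}
\item $\Omega\subset\rr^d$, $d\in\{2,3\}$, is a bounded Lipschitz domain. The set $\Gamma_D\subset\partial\Omega$ is the union of disjoint closed \emph{contacts} $\Gamma^1,\dots,\Gamma^M$, $M\ge2$, of positive surface measure, and $\Gamma_N=\partial\Omega\setminus\Gamma_D$.
\item $V_D,S_D\in C^\infty(\overline\Omega)$ are constant near each contact, and $\rho_D=e^{(S_D-V_D)/2}$.
\end{enumerate}
\end{assumption}

This assumption is in force throughout. Let $H$ be the closure in $H^1(\Omega)$ of the smooth functions vanishing near $\Gamma_D$. All equations are understood weakly with test functions in $H$, which encodes homogeneous Neumann conditions on $\Gamma_N$. We write $\|\cdot\|_s$ for the norm of $L^s=L^s(\Omega)$. The letters $K,c$ denote positive constants independent of $\e$.

Fix $\lambda>0$ and $C_{\rm ref}\in H^1\cap L^\infty$. For $\e\ge0$, a \emph{state} consists of a doping profile $C\in C_{\rm ref}+H$ and a solution $(\rho,V,S)\in(\rho_D,V_D,S_D)+H^3$ of
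\begin{subequations}\label{QDD}
\begin{align}
-\e^2\Delta\rho+\rho(\log\rho^2+V-S)&=0,\label{QDDa}\\
-\lambda^2\Delta V&=\rho^2-C,\label{QDDb}\\
\diver(\rho^2\n S)&=0,\label{QDDc}
\end{align}
\end{subequations}
with $\rho>0$ and $\log\rho,V,S\in L^\infty$. It is \emph{classical} if $\e=0$ and \emph{quantum} otherwise, and $\Xi_\e$ is the set of states. Let $\chi$ be smooth, equal to $1$ near $\Gamma^1$ and to $0$ near the other contacts. The density, the current through $\Gamma^1$ and the Bohm potential are
\[
 n=\rho^2,\qquad I=\int_\Omega n\n S\cdot\n\chi\,dx,\qquad Q=\log n+V-S\in H .
\]

\begin{remark}
The formula for $\rho_D$ is necessary for the existence of a classical state. The enthalpy in \cite[Example~2.5]{PRST} is increasing and equals the logarithm below a threshold $t_0$. The upper bound for $n$ in Lemma~\ref{lem:apriori} holds for it as well. Hence it has the same states with $\|C\|_2\le L$ once $t_0$ is large in terms of $L$.
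\end{remark}

\subsection{Preliminary results}

Let $G\colon L^2\to H$ be the inverse of $-\Delta$. It preserves positivity and is bounded into $L^\infty$ by Stampacchia's estimate. We give $D=G(L^2)$ the norm $\|\Delta v\|_2$, and denote by $V_h\in V_D+H$ and $\psi\in\chi+H$ the harmonic functions.

For $W\in L^\infty$ let $u[W]\in e^{S_D}+H$ solve $\diver(e^{-W}\n u)=0$, and put
\[
 N(W)=e^{-W}u[W],\qquad T(W)=\Big(N(W),\int_\Omega e^{-W}\n u[W]\cdot\n\chi\,dx\Big)\in Z:=L^2\times\rr .
\]
In any state the Slotboom variable $e^S$ equals $u[V-Q]$, so $(n,I)=T(V-Q)$. We call
\[
 E=(E_n,E_I):=T(V-Q)-T(V)
\]
the \emph{defect} of the state. For $\Lambda=(f,\mu)\in Z$ let $\xi[V,\Lambda]\in\mu\chi+H$ solve
\begin{equation}\label{adjoint}
 \diver(e^{-V}\n\xi)=e^{-V}f .
\end{equation}

\begin{lemma}\label{lem:T}
\begin{enumerate}
\item[(i)] The maps $u\colon L^\infty\to H^1$ and $T\colon L^\infty\to Z$ are smooth, with derivatives bounded on bounded sets. The operator $N'(W)\colon D\to L^2$ is compact.
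\item[(ii)] On bounded subsets of $L^\infty$,
\begin{equation}\label{udiff}
 \|\n(u[\tilde W]-u[W])\|_2\le K\|(\tilde W-W)\n u[W]\|_2 .
\end{equation}
On bounded subsets of $H^1\cap L^\infty$, the maps $u$ and $T$ are uniformly continuous with respect to the $L^2$ norm and have precompact range.
\item[(iii)] For $V,Q\in L^\infty$, $\tilde u=u[V-Q]$ and $\xi=\xi[V,\Lambda]$,
\begin{equation}\label{duality}
 \langle\Lambda,T(V-Q)-T(V)\rangle=\int_\Omega e^{-V}(e^Q-1)\big(f\tilde u+\n\tilde u\cdot\n\xi\big)\,dx .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
The function $u[W]$ lies between its extreme contact values. Smoothness and \eqref{udiff} follow from the Lax--Milgram lemma. Rellich's theorem gives the compactness of $N'(W)v=e^{-W}(u'[W]v-u[W]v)$. By \eqref{udiff} and dominated convergence, $u$ and $T$ are $L^2$-continuous on closed balls of $H^1\cap L^\infty$, and these are compact in $L^2$.

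For (iii) let $w=\tilde u-u[V]\in H$. Both fluxes are divergence free, so $\mu\chi$ may be replaced by $\xi$ in the two currents. The two sides of \eqref{duality} then differ by $\int e^{-V}(fw+\n w\cdot\n\xi)\,dx$, which vanishes by \eqref{adjoint}.
\end{proof}

The next lemma is a version of the energy comparison in \cite[Appendix~A]{PRST}.

\begin{lemma}\label{lem:bohm}
Let $\e>0$ and $w\in(\log\rho_D^2+H)\cap L^\infty$. There is exactly one $\rho\in\rho_D+H$ with $\log\rho\in L^\infty$ and $-\e^2\Delta\rho+\rho(\log\rho^2-w)=0$. It satisfies $\inf w\le\log\rho^2\le\sup w$. The function $Q=Q_\e[w]:=\log\rho^2-w$ obeys
\[
 [Q]_\e:=\big(\|\n Q\|_2^2+2\e^{-2}\|Q\|_2^2\big)^{1/2}\le K\|\n w\|_2 ,
\]
where $K$ depends only on a bound for $\|w\|_\infty$.
\end{lemma}

\begin{proof}
The constants $e^{\inf w/2}$ and $e^{\sup w/2}$ are a sub- and a supersolution. Given two solutions, testing with $(\rho_1^2-\rho_2^2)/\rho_i$ as in \cite{BO} yields $\int(\log\rho_1^2-\log\rho_2^2)(\rho_1^2-\rho_2^2)\,dx\le0$, so they agree. Testing with $\rho-e^{w/2}$ gives $\e^2\|\n\rho\|_2^2+c\|Q\|_2^2\le\e^2\|\n e^{w/2}\|_2^2$.
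\end{proof}

\begin{lemma}\label{lem:apriori}
For all states with $\|C\|_2\le L$, the functions $\log n,V,S,Q$ are bounded in $H^1\cap L^\infty$ independently of $\e$, and $\|Q\|_2\le K\e$. In particular, $E\to0$ uniformly as $\e\to0$. For $\e>0$, $W=V-Q$ and $\test\in H\cap L^\infty$,
\begin{equation}\label{Qeq}
 \int_\Omega\big(-\n W\cdot\n\test+2\e^{-2}Q\test\big)\,dx=\frac12\int_\Omega\big(|\n W|^2-|\n S|^2\big)\test\,dx .
\end{equation}
\end{lemma}

\begin{proof}
The maximum principle bounds $S$, and $V\ge V_h-\lambda^{-2}G|C|\ge-K$. Lemma~\ref{lem:bohm} with $w=S-V$ gives $n\le K$, hence $V\le K$, hence $n\ge c$. Energy estimates bound $V$ and $S$ in $H^1$, and Lemmas~\ref{lem:bohm} and \ref{lem:T}(ii) give the claims on $Q$ and $E$. To obtain \eqref{Qeq}, test \eqref{QDDa} with $2\test/(\e^2\rho)$ and \eqref{QDDc} with $\test/n$, subtract, and use $\log n=S-W$.
\end{proof}

\begin{example}[Diffusion state]\label{ex:diff}
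For $\beta>0$ take $V_D=0$ and $S_D=\log(1+\beta\chi)$, with $0\le\chi\le1$. Then
\[
 V_0=0,\qquad n_0=C_0=e^{S_0}=1+\beta\psi
\]
solves the classical system. If $\beta$ is small, every classical solution with $\|C-C_0\|_2\le1$ satisfies
\begin{equation}\label{stab}
 \|V\|_\infty\le K\|C-C_0\|_2 .
\end{equation}
In particular, the solution with doping $C_0$ is then unique. Indeed,
\[
 -\lambda^2\Delta V+(1-e^{-V})u[V]=(u[V]-u[0])-(C-C_0).
\]
The second term on the left has the sign of $V$, so $\|V\|_\infty$ is at most $K$ times the $L^2$ norm of the right-hand side. By \eqref{udiff}, $\|u[V]-u[0]\|_2\le K\beta\|V\|_\infty$, with $K$ independent of $\beta\le1$.
\end{example}

\section{Optimization Problem}

\begin{assumption}\label{ass:cost}
The cost is $J=J_a(n,I)+\frac\gamma2\|\n(C-C_{\rm ref})\|_2^2$, where $\gamma>0$ and $J_a\colon Z\to[0,\infty)$ is continuously Fr\'echet differentiable.
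\end{assumption}

\begin{example}
The functionals $J_1$ and $J_2$ of \cite{PRST} correspond to $J_a=\frac12\|n-n_d\|_2^2$ and $J_a=\frac12|I-I_d|^2$, respectively.
\end{example}

\begin{problem}
Find a state which attains $m_\e:=\inf_{\Xi_\e}J$.
\end{problem}

States exist by the usual Schauder argument (cf.\ \cite{BU,Mark}). Minimizers exist by the direct method as in \cite[Theorem~3.4]{PRST}, the current being continuous by Lemma~\ref{lem:T}(ii).

To each state we attach the pair $z=(V,C)$ in $\mathcal X=(V_h+D)\times(C_{\rm ref}+H)$. With
\[
 \F(z)=-\lambda^2\Delta V-N(V)+C\in L^2,
\]
equation \eqref{QDDb} reads $\F(z)=E_n$, and we identify $\Xi_0$ with $\{\F=0\}$. The derivative $\F'(z)\colon D\times H\to L^2$ is always onto, since $\partial_V\F$ is Fredholm by Lemma~\ref{lem:T}(i) and $H$ is dense in $L^2$. Every classical minimizer $z$ therefore has a unique Lagrange multiplier $p\in L^2$. Setting
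\[
 \Lambda(z)=(\partial_nJ_a-p,\ \partial_IJ_a)\in Z,
\]
it is characterized by
\begin{equation}\label{KKT}
\begin{aligned}
 \langle\Lambda(z),T'(V)v\rangle&=\lambda^2\langle p,\Delta v\rangle&&\text{for all }v\in D,\\
 \gamma\langle\n(C-C_{\rm ref}),\n\test\rangle&=-\langle p,\test\rangle&&\text{for all }\test\in H.
\end{aligned}
\end{equation}

The following lemma is proved in Appendix~\ref{app:rec}. It needs no isolation hypothesis because the doping is allowed to vary.

\begin{lemma}\label{lem:rec}
For every $z_0\in\Xi_0$ and all small $\e>0$ there is a state in $\Xi_\e$ whose pair $z_\e$ and defect $E_\e$ satisfy $E_\e\to0$ and $\|z_\e-z_0\|\le K\|E_\e\|$. If $\partial_V\F(z_0)$ is invertible, one can take $C_\e=C_0$.
\end{lemma}

\begin{proposition}\label{prop:value}
Under Assumption~\ref{ass:cost}, $m_\e\to m_0$, and the following hold.
\begin{enumerate}
\item[(i)] If $z_0$ is a classical minimizer, the states of Lemma~\ref{lem:rec} satisfy
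\[
 m_\e-m_0\le\langle\Lambda(z_0),E_\e\rangle+o(\|E_\e\|).
\]
\item[(ii)] Any sequence of quantum minimizers with $\e_k\to0$ has a subsequence along which $z_k$ converges in $\mathcal X$ to a classical minimizer $z_0$ and
\[
 m_{\e_k}-m_0\ge\langle\Lambda(z_0),E_k\rangle+o(\|E_k\|).
\]
\end{enumerate}
\end{proposition}

\begin{proof}
For a classical minimizer $z_0$ with multiplier $p$, put
\[
 \mathcal L(z,E)=J_a(T(V)+E)+\tfrac\gamma2\|\n(C-C_{\rm ref})\|_2^2+\langle p,\F(z)-E_n\rangle .
\]
This is a $C^1$ function which equals the cost at every state. Its derivative at $(z_0,0)$ is $(0,\Lambda(z_0))$ by \eqref{KKT}. This proves (i) and $\limsup m_\e\le m_0$.

In (ii), the sequence $(C_k)$ is therefore bounded in $H^1$. By Lemma~\ref{lem:apriori}, $E_k\to0$ and, along a subsequence, $C_k\rightharpoonup C_0$ in $H^1$ and $n_k$ converges in $L^2$. Then $V_k-V_0\to0$ in $D$ for some $V_0$, and $\F(z_0)=0$. The tracking terms converge, so
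\[
 m_0\le J(z_0)\le\liminf m_{\e_k}\le\limsup m_{\e_k}\le m_0 .
\]
Hence $z_0$ is a minimizer, $m_\e\to m_0$, and $C_k\to C_0$ strongly by convergence of the norms. Lyusternik's theorem provides $\hat z_k\in\Xi_0$ with $\|\hat z_k-z_k\|\le K\|\F(z_k)\|_2\le K\|E_k\|$. Thus
\[
 m_{\e_k}-m_0\ge\mathcal L(z_k,E_k)-\mathcal L(\hat z_k,0)=\langle\Lambda(z_0),E_k\rangle+o(\|E_k\|).\qedhere
\]
\end{proof}

\section{The Semi-classical Limit at Contact Edges}

\begin{assumption}\label{ass:poly}
$\Omega\subset\rr^2$ is a simply connected Lipschitz polygon and each contact is an arc. The end points of these arcs are the \emph{contact edges}. The largest interior angle $\omega$ of $\Omega$ at a contact edge satisfies $\omega\ge\pi$.
\end{assumption}

\begin{example}
A rectangle with three contacts, such as the MESFET in \cite{PRST}, has six contact edges and only four corners. Hence $\omega=\pi$.
\end{example}

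Put $\alpha=\pi/(2\omega)\in(\frac14,\frac12]$ and
\[
 \sigma(\e)=\begin{cases}\e^2\log(1/\e),&\omega=\pi,\\ \e^{2\pi/\omega}=\e^{4\alpha},&\omega>\pi.\end{cases}
\]
Note that $\e^2=o(\sigma)$. We define $c_\pi=\pi/64$ and, for $\omega>\pi$,
\begin{equation}\label{comega}
 c_\omega=\frac12\sup_\test\frac{\big(\int_\Sigma\alpha^2r^{2\alpha-2}\test\,dx\big)^2}{\int_\Sigma(|\n\test|^2+2\test^2)\,dx}>0 .
\end{equation}
Here $\Sigma=\{r>0,\ 0<\theta<\omega\}$, and $\test\ne0$ is Lipschitz, has bounded support and vanishes for $\theta=0$.

Let $P_1,\dots,P_{m'}$ be the contact edges with angles $\omega_j\ge\pi$, numbered so that $\omega_j=\omega$ exactly for $j\le m$. At $P_j$ we use polar coordinates with $\theta=0$ on the contact, and set
\[
 \alpha_j=\pi/(2\omega_j),\qquad s_j=\zeta_j(r)\,r^{\alpha_j}\sin(\alpha_j\theta).
\]
The cut-offs $0\le\zeta_j\le1$ equal $1$ near $P_j$ and have small, disjoint supports. For $q>1$ let $X$ be the space of all $v\in H^1$ which are constant on each contact and have $\Delta v\in L^q$ in our weak sense. Its norm is $\|v\|_{H^1}+\|\Delta v\|_q$. We recall the corner decomposition from \cite[Section~4.4]{Grisvard}; see also \cite{Dauge}.

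\begin{proposition}\label{prop:gris}
If $q>4/3$ is close enough to $4/3$, every $v\in X$ can be written uniquely as
\[
 v=\sum_{j\le m'}k_j(v)s_j+v_{\rm reg},\qquad\text{and}\qquad\sum_j|k_j(v)|+\|v_{\rm reg}\|_{W^{2,q}}\le K\|v\|_X .
\]
\end{proposition}

Indeed, the singular exponents at a point with angle $\omega'<2\pi$ are $(l-\frac12)\pi/\omega'$ at a contact edge and $l\pi/\omega'$ elsewhere, $l\ge1$. The only ones not exceeding $\frac12$ are the $\alpha_j$, and one chooses $q$ so that none lies in $(\frac12,2-\frac2q]$.

We fix such a $q$ with $q<1/(1-\alpha)$. Then $\n v_{\rm reg}\in L^4$, and $X$ embeds compactly into $W^{1,2q}$ and $C(\overline\Omega)$. Consequently, smooth functions of elements of $X$ lie in $X$. As $v_{\rm reg}$ is H\"older continuous with an exponent above $\frac12$,
\[
 v=v(P_j)+k_j(v)\,r^{\alpha_j}\sin(\alpha_j\theta)+o(r^{\alpha_j}),
\]
so $k_j$ obeys the chain rule.

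\begin{lemma}\label{lem:reg}
For $V\in X$, the operator $\Delta-\n V\cdot\n\colon X\cap H\to L^q$ is an isomorphism. Its inverse is analytic in $V$ and bounded on bounded subsets of $X$. The same is true of $u[V]\in X$ and $\xi[V,\Lambda]\in X$, uniformly for $\|\Lambda\|\le1$.
\end{lemma}

\begin{proof}
For every $V\in W^{1,2q}$ the operator is a compact perturbation of $\Delta$. It is injective because it equals $e^V\diver(e^{-V}\n\,\cdot\,)$. It depends affinely and continuously on $V\in W^{1,2q}$, where bounded subsets of $X$ are precompact. For $u$ and $\xi$, subtract a harmonic function with the same contact values.
\end{proof}

For $g\in L^q$ let $R_\e g\in H$ solve $-\Delta\test+2\e^{-2}\test=g$. The norm dual to $[\,\cdot\,]_\e$ on $H$ is $[g]_\e^*=[R_\e g]_\e$, and its inner product is $\int gR_\e\tilde g\,dx$. We have $[g]^*_\e\le\e\|g\|_2/\sqrt2$, and $[g]_\e^*\le[\tilde g]_\e^*$ if $|g|\le\tilde g$. The Gagliardo--Nirenberg and H\"older inequalities give, for $\test\in H$, $2\le s<\infty$ and $q'=q/(q-1)$,
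\begin{equation}\label{GN}
 \|\test\|_s\le K\e^{2/s}[\test]_\e,\qquad\|\test\n v\|_2\le K\e^{1/q'}[\test]_\e\|v\|_X .
\end{equation}
The rate $\sigma$ enters through the next lemma, proved in Appendix~\ref{app:edge}.

\begin{lemma}\label{lem:edge}
The constant $c_\omega$ is finite. Uniformly for $v_1,v_2,v_3,w$ in a bounded subset of $X$, we have $[\,|\n v_1|^2]_\e^*\le K\sqrt\sigma$ for small $\e$, and
\[
 \frac12\int_\Omega|\n v_1|^2R_\e(w\n v_2\cdot\n v_3)\,dx=c_\omega\sigma\sum_{j\le m}w(P_j)k_j(v_1)^2k_j(v_2)k_j(v_3)+o(\sigma).
\]
\end{lemma}

With $\hat S=\log u[V]$ and $\xi=\xi[V,\Lambda]$, define
\begin{equation}\label{kappa}
 \kappa(V,\Lambda)=\sum_{j\le m}\rho_D(P_j)^2\big(k_j(V)^2-k_j(\hat S)^2\big)k_j(\hat S)\,k_j(\xi).
\end{equation}
This is linear in $\Lambda$ and continuous in $V\in X$. In a classical state, $\hat S=S$.

\begin{theorem}[Asymptotics of the defect]\label{thm:defect}
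Let Assumption~\ref{ass:poly} hold. Uniformly over quantum states with $\|C\|_2\le L$ and over $\|\Lambda\|\le1$,
\[
 \langle\Lambda,E\rangle=c_\omega\,\kappa(V,\Lambda)\,\sigma(\e)+o(\sigma(\e))\qquad\text{as }\e\to0 .
\]
In particular, $\|E\|\le K\sigma(\e)$ for small $\e$.
\end{theorem}

\begin{proof}
Put $u=u[V]$ and $w=u[V-Q]-u$. By Lemmas~\ref{lem:apriori} and \ref{lem:reg}, the functions $V,u,\hat S,N(V),\xi$ are bounded in $X$, and $Q$ is bounded in $L^\infty$.

\emph{Step 1: size of the Bohm potential.} Test \eqref{Qeq} with $\test=(e^{|Q|}-1)\operatorname{sign}Q$. Since $\n\test=(1+|\test|)\n Q$ and $\frac12|\n W|^2\le|\n V|^2+|\n Q|^2$,
\[
 [Q]_\e^2\le K\int_\Omega|Q|\big(|\Delta V|+|\n V|^2+|\n S|^2\big)\,dx .
\]
Now $|\n S|\le K(|\n u|+|\n w|)$, and $\|\n w\|_2^2\le K\int|Q||\n u|^2dx$ by \eqref{udiff}. We may therefore replace $S$ by $u$ on the right. Lemma~\ref{lem:edge} yields $[Q]_\e\le K\sqrt\sigma$. With \eqref{GN} and \eqref{udiff} it follows that
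\begin{equation}\label{small}
 \|Q\|_2=o(\sigma),\qquad\|Q\n u\|_2+\|Q\n\xi\|_2+\|\n w\|_2=o(\sqrt\sigma).
\end{equation}
Also $\|\n(S-\hat S)\|_2\le K(\|\n w\|_2+\|w\n u\|_2)\le K\|\n w\|_2$, because $\n u\in L^{2q}$.

\emph{Step 2: duality.} Insert \eqref{small} and $e^Q-1=Q+O(Q^2)$ in \eqref{duality}. This gives
\[
 \langle\Lambda,E\rangle=\int_\Omega Qg\,dx+o(\sigma),\qquad g=e^{-V}\n u\cdot\n\xi=N(V)\n\hat S\cdot\n\xi .
\]
Let $\test=R_\e g$. Since $|g|\le K(|\n u|^2+|\n\xi|^2)$, we have $[\test]_\e\le K\sqrt\sigma$. The operator $2\e^{-2}R_\e$ is a contraction on $L^q$. Hence $\test$ is bounded in $X$ and tends to zero in $L^q$, so that $\|\test\|_\infty\to0$.

\emph{Step 3: linearization.} Testing \eqref{Qeq} with this $\test$ gives
\[
 \int_\Omega Qg\,dx=\int_\Omega\Big(-\Delta V+\frac12|\n(V-Q)|^2-\frac12|\n S|^2\Big)\test\,dx .
\]
The term with $\Delta V$ is $O(\e\sqrt\sigma)=o(\sigma)$. By \eqref{GN}, replacing $V-Q$ by $V$ causes an error of at most
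\[
 \|\test\n V\|_2\|\n Q\|_2+\|\test\|_\infty\|\n Q\|_2^2=o(\sigma).
\]
In the same way we may replace $S$ by $\hat S$. What remains is $\frac12\int(|\n V|^2-|\n\hat S|^2)R_\e g\,dx$, and Lemma~\ref{lem:edge} finishes the proof.
\end{proof}

\section{Asymptotics of Minima and Minimizers}

\begin{theorem}[Leading term and selection]\label{thm:main}
Let Assumptions~\ref{ass:cost} and \ref{ass:poly} hold. Then $\kappa(z):=\kappa(V,\Lambda(z))$ attains a minimum $\kappa_*$ on the set of classical minimizers, and
\[
 m_\e=m_0+c_\omega\kappa_*\,\sigma(\e)+o(\sigma(\e)).
\]
Every sequence of quantum minimizers with $\e_k\to0$ has a subsequence converging in $\mathcal X$ to a classical minimizer with $\kappa=\kappa_*$.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:value}(i) and Theorem~\ref{thm:defect}, $\limsup(m_\e-m_0)/\sigma\le c_\omega\kappa(z)$ for every classical minimizer $z$. Along the subsequence of Proposition~\ref{prop:value}(ii), with limit $z_0$, the lower limit of this quotient is at least $c_\omega\kappa(z_0)$. Hence $z_0$ minimizes $\kappa$, and the quotient tends to $c_\omega\kappa_*$ along the subsequence. The sequence $(\e_k)$ was arbitrary.
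\end{proof}

It remains to show that the leading term is really present. Call a classical state \emph{edge-active} if $(k_j(V)^2-k_j(S)^2)k_j(S)\ne0$ for some $j\le m$. The distance of $z_0\in\Xi_0$ from all quantum states, with arbitrary doping, is
\[
 d_\e(z_0)=\inf_{\Xi_\e}\big(\|n-n_0\|_2+\|C-C_0\|_2\big).
\]

\begin{theorem}[Lower bound for states]\label{thm:states}
Let Assumption~\ref{ass:poly} hold.
\begin{enumerate}
\item[(i)] If $z_0$ is edge-active, then $c\,\sigma(\e)\le d_\e(z_0)\le K\sigma(\e)$ for small $\e$.
\item[(ii)] Let the contacts be charge neutral, i.e., $C_{\rm ref}\in\rho_D^2+H$. Suppose that the contact values of $S_D$ are not all equal and that $S_D(P_1)$ is the largest or the smallest of them. Then the edge-active states are open and dense in $\Xi_0$, and some of them have bounded doping.
\end{enumerate}
\end{theorem}

The condition on $S_D$ holds for every device with two contacts at non-zero bias.

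\begin{proof}
(i) The upper bound follows from Lemma~\ref{lem:rec} and Theorem~\ref{thm:defect}. By Lemma~\ref{lem:reg}, the functions $\xi[V_0,(f,0)]$ with $f\in L^\infty$ are dense in $X\cap H$, which contains every $s_j$. Hence
\begin{equation}\label{goodf}
 \kappa(V_0,(f,0))\ne0\qquad\text{for some }f\in L^\infty .
\end{equation}
Consider a quantum state for which $\eta=\|n-n_0\|_2+\|C-C_0\|_2$ is below a small constant. Then $\|V-V_0\|_X\le K\eta$, so Theorem~\ref{thm:defect} gives $|\langle f,E_n\rangle|\ge c\sigma$. On the other hand, $\|E_n\|_2\le\|n-n_0\|_2+\|N(V_0)-N(V)\|_2\le K\eta$.

(ii) Openness follows from Lemma~\ref{lem:reg}. By charge neutrality, $\Xi_0$ is parametrized by $V\in V_h+G(H)$ through $C=N(V)+\lambda^2\Delta V$. Along any line in this affine space the state is continuous in $\mathcal X$, and $(k_1(V)^2-k_1(S)^2)k_1(S)$ is analytic. It thus suffices to find one $V$ for which this number is non-zero.

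Take $V=V_h-\zeta_1(V_h-V_h(P_1))$. By reflection, $V_h$ is smooth up to the boundary on the support of $\n\zeta_1$. Hence $\Delta V$ is smooth and vanishes on $\Gamma_D$, so $C$ is admissible and bounded. Near $P_1$ the potential $V$ is constant, so $k_1(V)=0$ and $u=u[V]$ is harmonic there. Separation of variables gives, for small $R$,
\begin{equation}\label{hopf}
 k_1(u)=\frac2{\omega R^\alpha}\int_0^\omega\big(u(R,\theta)-u(P_1)\big)\sin(\alpha\theta)\,d\theta .
\end{equation}
The integrand has a strict sign by the strong maximum principle. Therefore $k_1(S)=k_1(u)/u(P_1)\ne0$.
\end{proof}

\begin{theorem}[Sharpness for the minima]\label{thm:sharp}
Let Assumption~\ref{ass:poly} hold and let $\lambda,\gamma>0$. Suppose that either
\begin{enumerate}
\item[(i)] $J=J_1$ and $z_0$ is an edge-active state with bounded doping, or
\item[(ii)] $J=J_2$ and $z_0$ is the diffusion state with $\beta$ sufficiently small.
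\end{enumerate}
Then the target $n_d\in L^\infty$, respectively $I_d$, and a bounded $C_{\rm ref}\in C_0+H$ can be chosen so that $z_0$ is the only classical minimizer and $\kappa_*$ is non-zero with a prescribed sign.
\end{theorem}

\begin{proof}
We choose the multiplier first and the data afterwards. Given $\Lambda=(f,\mu)$ and $\xi=\xi[V_0,\Lambda]$, put
\begin{equation}\label{pdef}
 p=\lambda^{-2}G\big(n_0(f+\n S_0\cdot\n\xi)\big)\in X,\qquad C_{\rm ref}=C_0+\gamma^{-1}Gp,
\end{equation}
with $G$ extended to $L^q$. Differentiating \eqref{duality} gives
\[
 \langle\Lambda,T'(V_0)v\rangle=-\int_\Omega vn_0(f+\n S_0\cdot\n\xi)\,dx,
\]
so $\Lambda$ and $p$ satisfy the equations \eqref{KKT}.

In case (i), let $\mu=0$, let $f$ be a small multiple of the function in \eqref{goodf}, and set $n_d=n_0-f-p$.

In case (ii), let $\mu\ne0$ be small and $I_d=I_0-\mu$. We need $f=-p$. Then $\xi=\mu\psi+Gp$, and \eqref{pdef} becomes
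\[
 (\lambda^2+G)p=\beta\,G\big(\n\psi\cdot\n(\mu\psi+Gp)-\psi p\big).
\]
For small $\beta$ this has a solution with $\|p\|_2\le K\beta|\mu|$. Hence
\begin{equation}\label{kappadiff}
 \kappa(V_0,\Lambda)=-\mu\beta^3\Big(\sum_{j\le m}k_j(\psi)^4+O(\beta)\Big).
\end{equation}
This is non-zero, since \eqref{hopf} applies to $\psi$ at every $P_j$, $j\le m$.

In both cases $J_a'(n_0,I_0)=(f+p,\mu)$ and $J(z_0)=O(\|\Lambda\|^2)$. Let $z\in\Xi_0$ have $J(z)\le J(z_0)$, and let $\delta$ denote differences from $z_0$. By \eqref{KKT} and $\delta n-\delta C=-\lambda^2\Delta\delta V$,
\[
 J(z)-J(z_0)=\mathcal Q+\langle\Lambda,T(V)-T(V_0)-T'(V_0)\delta V\rangle .
\]
Here $\mathcal Q$ is $\frac\gamma2\|\n\delta C\|_2^2$ plus $\frac12\|\delta n\|_2^2$, respectively $\frac12|\delta I|^2$. We have $\mathcal Q\le4J(z_0)$. Moreover $\|\delta V\|_\infty^2\le K\mathcal Q$, by \eqref{QDDb} in case (i) and by \eqref{stab} in case (ii). Thus $J(z)-J(z_0)\ge(1-K\|\Lambda\|)\mathcal Q$, which forces $z=z_0$ when $\Lambda$ is small. So $\kappa_*=\kappa(V_0,\Lambda)\neq0$, and replacing $\Lambda$ by $-\Lambda$ reverses the sign.
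\end{proof}

\begin{remark}
The same term appears in the current of a fixed device. If $\partial_V\F(z_0)$ is invertible, the first equation of \eqref{KKT} with $\Lambda=(-p,1)$ determines $p$. For the states of Lemma~\ref{lem:rec} with $C_\e=C_0$, linearizing $\F(z_\e)=E_n$ gives
\[
 I_\e-I_0=\langle\Lambda,E_\e\rangle+O(\|E_\e\|^2)=c_\omega\kappa(V_0,\Lambda)\,\sigma(\e)+o(\sigma(\e)).
\]
\end{remark}

\section{Arbitrarily Slow Convergence}

We now drop Assumption~\ref{ass:poly}. Let $\Omega=(-1,1)\times(0,1)$, and let $\Gamma^1$ be the union of the top side and the two lateral sides.

\begin{theorem}\label{thm:slow}
Let $\vartheta(\e)>0$ tend to zero as $\e\to0$. There is a compact contact $\Gamma^2\subset[0,\frac12]\times\{0\}$, consisting of the origin and a sequence of disjoint segments, such that the following holds for all $\beta,\lambda,\gamma>0$. Let $z_0$ be the diffusion state, $\rho_0=\sqrt{n_0}$ and $C_{\rm ref}=C_0$.
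\begin{enumerate}
\item[(i)] There is $c>0$ such that $\|\rho-\rho_0\|_\infty\ge c$ for every $\e>0$ and every state in $\Xi_\e$.
\item[(ii)] $d_\e(z_0)/\vartheta(\e)\to\infty$ as $\e\to0$.
\item[(iii)] For $J=J_1$ with $n_d=n_0$, the only classical minimizer is $z_0$. The quantum minimizers converge to it and $m_\e\to m_0=0$, but $m_\e/\vartheta(\e)\to\infty$.
\end{enumerate}
\end{theorem}

\begin{remark}
For small $\beta$ the classical solution is unique by Example~\ref{ex:diff}, and hence isolated. So (i) disproves the estimate $O(\e)$ in $H^1\cap L^\infty$ that results from \cite[Appendix~B]{PRST}. It does not contradict the weak convergence stated in \cite[Lemma~4.9]{PRST}.
\end{remark}

The idea is that, near a segment much shorter than $\e$, the quantum model makes $\rho$ almost harmonic, whereas in the diffusion state $\rho^2$ is harmonic. The next lemma, proved in Appendix~\ref{app:rough}, lets segments of arbitrarily small size carry a prescribed share of the current.

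\begin{lemma}\label{lem:rough}
Given numbers $a_k>0$, $k\ge1$, there are a contact $\Gamma^2$ of the form described above, open sets $D_k\subset\Omega$ with $|D_k|\le a_k$, and numbers $\Phi_k\ge c2^{-k}$ such that, for every Lipschitz function $F$ supported in $(0,\frac14)$,
\[
 1_{D_k}F(\psi)\in H,\qquad\int_{D_k}F(\psi)|\n\psi|^2dx=\Phi_k\int_0^{1/4}F(t)\,dt .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:slow}]
Choose a decreasing sequence $0<\e_k\le32^{-k}$ with $\vartheta\le32^{-k}$ on $(0,\e_k]$, and apply Lemma~\ref{lem:rough} with $a_k=4^{-k}\e_{k+1}^2$. Fix $0\le F\in C_c^\infty(0,\frac14)$, $F\ne0$.

\emph{Step 1: the densities differ near the segments.} Take any quantum state. Testing $\Delta\psi=0$ with $1_{D_k}\rho F'(\psi)$, and \eqref{QDDa} with $1_{D_k}F(\psi)$, we obtain
\[
 \int_{D_k}\rho F''(\psi)|\n\psi|^2dx=-\int_{D_k}\n\rho\cdot\n F(\psi)\,dx=\e^{-2}\int_{D_k}\rho QF(\psi)\,dx .
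\]
With $\rho_0$ in place of $\rho$, the first integral equals $\Phi_k\int\sqrt{1+\beta t}\,F''(t)\,dt=-b\Phi_k$, where $b>0$ by strict concavity of the square root. Therefore
\begin{equation}\label{gap}
 \int_{D_k}|\rho-\rho_0|\,|F''(\psi)|\,|\n\psi|^2dx\ge b\Phi_k-\e^{-2}\|\rho Q\|_\infty\|F\|_\infty a_k .
\end{equation}
Divide by $\Phi_k$ and let $k\to\infty$ with the state fixed. We get $\|\rho-\rho_0\|_\infty\int|F''|\,dt\ge b$, which is (i).

\emph{Step 2: the difference lowers the current.} Assume now that $\eta=\|n-n_0\|_2+\|C-C_0\|_2\le1$, so that Lemma~\ref{lem:apriori} applies. Since $n_0=C_0$, we have $\tau:=\|V\|_\infty\le K\eta$. Put
\[
 W=V-Q\in H,\qquad u=u[W],\qquad w=u-n_0\in H,\qquad Y=\int_\Omega|W||\n\psi|^2dx\le K.
\]
Testing $\Delta\psi=0$ with $\psi|w|$ and using \eqref{udiff} gives
\[
 \int_\Omega|w||\n\psi|^2dx\le K\|\n w\|_2\le K\sqrt Y.
\]
Since $n=e^{-W}u$, we have $|\rho-\rho_0|\le K(|W|+|w|)$. So \eqref{gap} implies
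\begin{equation}\label{Ylow}
 K\sqrt Y\ge c2^{-k}-K\e^{-2}a_k\qquad\text{for all }k.
\end{equation}

Next test \eqref{Qeq} with $\test=(e^{-W-\tau}-1)^+$. Where $\test>0$ we have $Q>0$, so $\int_{\{\test>0\}}(1+\frac12\test)|\n W|^2dx\le0$. Hence $W\ge-\tau$, and consequently $1-e^{-W}\ge c|W|-K\eta$. By Dirichlet's principle,
\[
 \beta I=\int_\Omega e^{-W}|\n u|^2dx\le\beta^2\int_\Omega e^{-W}|\n\psi|^2dx,
\]
while $I_0=\beta\|\n\psi\|_2^2$. It follows that $I_0-I\ge cY-K\eta$.

\emph{Step 3: the current is controlled by $\eta$.} The current does not depend on the choice of $\chi$. Take $\chi$ radial, equal to $0$ for $|x|\le0.6$ and to $1$ for $|x|\ge0.9$. Then $\partial_\nu\chi=0$ on $\partial\Omega$, and
\[
 I-I_0=\int_\Omega(e^{-W}-1)\n u\cdot\n\chi\,dx-\int_\Omega w\Delta\chi\,dx .
\]
We have $\|W\|_2\le K(\eta+\e)$ and $w=n-n_0-(e^{-W}-1)u$. Thus $|I-I_0|\le K(\eta+\e)$, and Step 2 gives $Y\le K(\eta+\e)$.

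\emph{Step 4: conclusion.} For $\e_{k+1}\le\e\le\e_k$, inequality \eqref{Ylow} now reads
\[
 K\sqrt{\eta+32^{-k}}\ge c2^{-k}-K4^{-k}.
\]
Hence $d_\e(z_0)\ge c4^{-k}$ for large $k$, whereas $\vartheta(\e)\le32^{-k}$. This proves (ii). In (iii), the cost vanishes on $\Xi_0$ only at $z_0$, and the convergence follows from Proposition~\ref{prop:value}. By Poincar\'e's inequality, $m_\e\ge c\,d_\e(z_0)^2\ge c16^{-k}$.
\end{proof}

\section{Conclusions}

The accuracy of the classical minimal cost as a substitute for the quantum one depends on the shape of the contacts. In the MESFET geometry the error is $O(\e^2\log(1/\e))$, and the logarithm cannot be removed. At re-entrant contact edges every exponent between $1$ and $2$ occurs. In both cases the leading term is determined by the classical optimum and its adjoint, so it can be evaluated without solving the quantum model. If the contacts are only assumed closed and of positive measure, no rate holds. Our example for this has infinitely many segments, and its doping is harmonic but not smooth up to the contact. Exact asymptotics in three dimensions and for incompatible contact data are not treated here.

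\appendix

\section{}\label{app:rec}

\begin{proof}[Proof of Lemma~\ref{lem:rec}]
Let $B\colon L^2\to D\times H$ be a bounded right inverse of $\F'(z_0)$. If $\partial_V\F(z_0)$ is invertible, choose it with vanishing second component. Write $(V_y,C_y)=z_0+By$. Then
\[
 \F(z_0+By)=y-R(y),\qquad R(y)=N(V_y)-N(V_0)-N'(V_0)(V_y-V_0).
\]
Fix $\delta>0$ such that $\|R(y)\|_2\le\frac12\|y\|_2$ for $\|y\|_2\le\delta$. For such $y$ and $Q\in H\cap L^\infty$ define
\[
 w=\log u[V_y-Q]-V_y,\qquad\mathcal T(y,Q)=\big(R(y)+N(V_y-Q)-N(V_y),\ Q_\e[w]\big).
\]
We have $\|w\|_\infty\le K_1$ independently of $Q$, so $\|Q_\e[w]\|_\infty\le2K_1$. If $\|Q\|_\infty\le2K_1$, then $w$ is bounded in $H^1$, and Lemma~\ref{lem:bohm} gives $[Q_\e[w]]_\e\le K_2$. Consider the closed convex set
\[
 \mathcal K=\big\{(y,Q)\in L^2\times H:\ \|y\|_2\le\delta,\ \|Q\|_\infty\le2K_1,\ [Q]_\e\le K_2\big\}\subset L^2\times L^2 .
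\]
On $\mathcal K$ we have $\|Q\|_2\le K_2\e$. So $T(V_y-Q)-T(V_y)\to0$ uniformly as $\e\to0$ by Lemma~\ref{lem:T}(ii), and $\mathcal T(\mathcal K)\subset\mathcal K$ for small $\e$.

By compactness and the uniqueness in Lemma~\ref{lem:bohm}, $Q_\e[\,\cdot\,]$ is $L^2$-continuous on bounded subsets of $H^1\cap L^\infty$. Together with Lemma~\ref{lem:T}, this shows that $\mathcal T$ is continuous and has precompact range. Schauder's theorem provides a fixed point $(y,Q)$.

Set $V=V_y$, $C=C_y$, $S=\log u[V-Q]$ and $\rho^2=N(V-Q)$. Then \eqref{QDDc} holds by the definition of $u$, and \eqref{QDDa} holds because $Q=Q_\e[S-V]$. The first component of the fixed point equation says $\F(V,C)=y-R(y)=E_n$. This is \eqref{QDDb}, and it also gives $\|y\|_2\le2\|E_n\|_2$.
\end{proof}

\section{}\label{app:edge}

\begin{proof}[Proof of Lemma~\ref{lem:edge}]
Let $g_j=\alpha_j^2r^{2\alpha_j-2}\zeta_j$, so that $|\n s_j|^2-g_j$ is bounded. By \eqref{GN},
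\[
 [g_j1_{r<\e}]_\e^*\le K\e^{2/q'}\|g_j1_{r<\e}\|_q\le K\e^{2\alpha_j},
\]
while
\[
 \big([g_j1_{r>\e}]_\e^*\big)^2\le\frac{\e^2}2\int_{r>\e}g_j^2\,dx=
 \begin{cases}\frac\pi{32}\e^2\log(1/\e)+O(\e^2),&\omega_j=\pi,\\ O(\e^{4\alpha_j}),&\omega_j>\pi.\end{cases}
\]
Thus $[g_j]^*_\e$ is $O(\sqrt\sigma)$ for $j\le m$ and $o(\sqrt\sigma)$ for $j>m$. We claim that, for $t\in\rr^m$ and $g=\sum_{j\le m}t_jg_j$,
\begin{equation}\label{limit}
 ([g]_\e^*)^2/\sigma(\e)\to2c_\omega|t|^2 .
\end{equation}

Let $\omega=\pi$. The same splitting, applied to $g$, gives the upper bound because the supports are disjoint. For the lower bound use $\test=g\,a(\theta)\,b(r/\e)$ near each $P_j$. Here $a$ and $b$ are smooth with values in $[0,1]$, $a$ vanishes near $0$, $b=0$ on $[0,1]$ and $b=1$ on $[2,\infty)$. Then
\begin{align*}
 \int_\Omega g\test\,dx&=\frac{|t|^2}{16}\log\frac1\e\int_0^\pi a\,d\theta+O(1),\\
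 [\test]_\e^2&=\frac{|t|^2}{8\e^2}\log\frac1\e\int_0^\pi a^2\,d\theta+O(\e^{-2}).
\end{align*}
Letting first $\e\to0$ and then $a\to1$ gives the lower bound $\pi|t|^2/32$.

Let $\omega>\pi$ and let $\test$ be admissible in \eqref{comega}. Use the test function which equals $t_j\test(\cdot/\e)$ near $P_j$. By scaling, the lower limit in \eqref{limit} is at least $2c_\omega|t|^2$. In particular $c_\omega<\infty$. Conversely, for $\test\in H$, scaling and density give
\[
 \Big|\int_\Omega g_j\test\,dx\Big|\le\sqrt{2c_\omega}\,\e^{2\alpha}[\zeta_j\test]_\e .
\]
Since $\|\test\|_2\le\e[\test]_\e$, we have $\sum_j[\zeta_j\test]_\e^2\le(1+K\e)[\test]_\e^2$. The Cauchy--Schwarz inequality completes the proof of \eqref{limit}.

Now let $v,\tilde v,w$ range over a bounded subset of $X$. Proposition~\ref{prop:gris}, Young's inequality and the equicontinuity of $w$ give, for every $\delta>0$,
\[
 \Big|w\n v\cdot\n\tilde v-\sum_{j\le m'}w(P_j)k_j(v)k_j(\tilde v)g_j\Big|\le\delta\sum_{j\le m'}g_j+K_\delta\big(1+|\n v_{\rm reg}|^2+|\n\tilde v_{\rm reg}|^2\big).
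\]
The last term is bounded in $L^2$, so the right-hand side has dual norm at most $K\delta\sqrt\sigma+K_\delta\e$. Hence $w\n v\cdot\n\tilde v$ differs from $\sum_{j\le m}w(P_j)k_j(v)k_j(\tilde v)g_j$ by $o(\sqrt\sigma)$ in $[\,\cdot\,]_\e^*$. Both assertions follow from \eqref{limit} and polarization.
\end{proof}

\section{}\label{app:rough}

\begin{proof}[Proof of Lemma~\ref{lem:rough}]
Let $c_k=2^{-k-5}$ and choose integers $\ell_k\ge1$ with $e^{-\ell_k}\le a_k$. Divide $[2^{-k-1},2^{-k}]\times\{0\}$ into $\ell_k$ intervals of length $h_k=2^{-k-1}/\ell_k$, with midpoints $x_{k,i}$. Put
\[
 r_k=\tfrac12h_ke^{-\ell_k/c_k},\qquad R_k=\tfrac12h_ke^{-\ell_k/(2c_k)} .
\]
Let $\Gamma^2$ consist of the origin and the closed segments of half-length $r_k$ centred at the $x_{k,i}$. Let $D_k=\Omega\cap\bigcup_iB(x_{k,i},R_k)$. Then $\Gamma^2$ is compact and has positive length, and $|D_k|\le e^{-\ell_k}\le a_k$.

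We first show that $\psi>\frac14$ on the half-circles bounding $D_k$. Consider
\[
 U(x)=\sum_k\frac{c_k}{\ell_k}\sum_i\log\frac3{|x-x_{k,i}|}.
\]
All terms are positive on $[-1,1]^2$, and the term $(k,i)$ exceeds $1$ for $|x-x_{k,i}|\le r_k$. For $\delta>0$ the function $U_\delta=\min\{1,U+\delta\log(3/|x|)\}$ thus equals $1$ near $\Gamma^2$. It is Lipschitz and superharmonic on this square, and even in $x_2$. By reflection, $\int_\Omega\n U_\delta\cdot\n\test\,dx\ge0$ for $0\le\test\in H$. Taking $\test=(1-\psi-U_\delta)^+\in H$ and letting $\delta\to0$ gives $\psi\ge1-U$.

Let $\tilde U$ arise from $U$ when each distance $|x-x_{k,i}|$ is replaced by its maximum with $h_k/2$. For the $l$-th nearest centre of generation $k$, this maximum is at least $lh_k/4$. Since $\ell!\ge(\ell/e)^\ell$,
\[
 \tilde U\le\sum_kc_k\log\frac{12e}{\ell_kh_k}\le\sum_kc_k(k+5)=\frac7{32}.
\]
The discs $B(x_{k,i},h_k/2)$ are pairwise disjoint. On $|x-x_{k,i}|=R_k$ only the term $(k,i)$ has therefore been changed, and $U=\tilde U+\frac12$. Hence $\psi\ge\frac9{32}$ there.

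The closed half-circles avoid $\Gamma_D$, so $\psi$ is continuous near them. If $F$ is Lipschitz and vanishes outside $(0,\frac14)$, then $1_{D_k}F(\psi)$ is the product of $F(\psi)\in H$ with a smooth cut-off, and lies in $H$. Testing $\Delta\psi=0$ with it gives $\int_{D_k}F'(\psi)|\n\psi|^2dx=0$. Here $F'$ may be any continuous function on $[0,\frac14]$ with mean zero. This proves the asserted identity with
\[
 \Phi_k=4\int_{D_k}|\n v|^2dx,\qquad v=\min\{\psi,\tfrac14\}.
\]

Finally, let $A$ be the $L^2$ norm of $\n v$ on one half-disc of $D_k$. Since $v$ vanishes on the central segment, the scale-invariant trace and Poincar\'e inequalities bound its mean over the half-circle of radius $r_k$ by $KA$. Integration along rays shows that the means at the radii $r_k$ and $R_k$ differ by at most $(\pi^{-1}\log(R_k/r_k))^{1/2}A$. The outer mean is $\frac14$, and $\log(R_k/r_k)=\ell_k/(2c_k)\ge1$. Hence $A^2\ge c\,c_k/\ell_k$. Summing over the $\ell_k$ half-discs gives $\Phi_k\ge c2^{-k}$.
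\end{proof}

\begin{thebibliography}{99}

\bibitem{AI} M.~G. Ancona and G.~J. Iafrate. Quantum correction to the equation of state of an electron gas in a semiconductor. \emph{Phys. Rev. B}, 39:9536--9540, 1989.

\bibitem{AB} G.~Anzellotti and S.~Baldo. Asymptotic development by $\Gamma$-convergence. \emph{Appl. Math. Optim.}, 27:105--123, 1993.

\bibitem{BU} N.~Ben~Abdallah and A.~Unterreiter. On the stationary quantum drift-diffusion model. \emph{Z. Angew. Math. Phys.}, 49:251--275, 1998.

\bibitem{BCD} S.~Bian, L.~Chen, and M.~Dreher. Boundary layer analysis in the semiclassical limit of a quantum drift-diffusion model. \emph{J. Differential Equations}, 253:356--377, 2012.

\bibitem{BO} H.~Brezis and L.~Oswald. Remarks on sublinear elliptic equations. \emph{Nonlinear Anal.}, 10:55--64, 1986.

\bibitem{BP} M.~Burger and R.~Pinnau. Fast optimal design of semiconductor devices. \emph{SIAM J. Appl. Math.}, 64:108--126, 2003.

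\bibitem{CM} D.~Cioranescu and F.~Murat. A strange term coming from nowhere. In \emph{Topics in the Mathematical Modelling of Composite Materials}, pages 45--93. Birkh\"auser, 1997.

\bibitem{CD} M.~Costabel and M.~Dauge. A singularly perturbed mixed boundary value problem. \emph{Comm. Partial Differential Equations}, 21:1919--1949, 1996.

\bibitem{Dauge} M.~Dauge. \emph{Elliptic Boundary Value Problems on Corner Domains}. Lecture Notes in Mathematics 1341. Springer, 1988.

\bibitem{Grisvard} P.~Grisvard. \emph{Elliptic Problems in Nonsmooth Domains}. Pitman, 1985.

\bibitem{HP} M.~Hinze and R.~Pinnau. An optimal control approach to semiconductor design. \emph{Math. Models Methods Appl. Sci.}, 12:89--107, 2002.

\bibitem{HZ} H.~Hu and K.~Zhang. Stability and semi-classical limit in a semiconductor full quantum hydrodynamic model with non-flat doping profile. arXiv:1706.01621, 2017.

\bibitem{Mark} P.~A. Markowich. \emph{The Stationary Semiconductor Device Equations}. Springer, 1986.

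\bibitem{PRST} R.~Pinnau, S.~Rau, F.~Schneider, and O.~Tse. The semi-classical limit of an optimal design problem for the stationary quantum drift-diffusion model. arXiv:1402.5518, 2014.

\bibitem{UV} A.~Unterreiter and S.~Volkwein. Optimal control of the stationary quantum drift-diffusion model. \emph{Commun. Math. Sci.}, 5:85--111, 2007.

\end{thebibliography}

\end{document}
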